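\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Li}{\underline{L}}
\newcommand{\Ls}{\overline{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\numberwithin{figure}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Recovering Nash equilibria from approximate equilibria\\ without equicontinuity}
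\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feinstein proved that the Nash equilibria of a parameterized game are exactly the limits of approximate equilibria at nearby parameters, provided that the payoffs are uniformly equicontinuous. On unbounded strategy sets this hypothesis excludes even bilinear interactions. For concave games in finite dimensions we replace it by a condition on the limit game alone, which is necessary and sufficient for the identity to hold under all continuous concave perturbations. For monotone games and for quadratic games we reduce the condition to the absence of a single recession direction. In particular, the identity holds at every monotone game with a bounded set of equilibria, even when the value functions are discontinuous. For games that are merely continuous, we determine the Polish strategy spaces on which the identity holds at generic parameters.
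\end{abstract}

\section{Introduction}\label{Sec:Intro}
When the parameter $x$ of a game is known only through estimates $x_n\to x$, the equilibrium sets $h(x_n)$ can miss most of $h(x)$. Feinstein~\cite[Theorem~3.15]{Feinstein} showed that the sets $h^{\vec\epsilon}$ of approximate equilibria do not have this defect:
\begin{equation}\label{Eq:Main}
h(x)=\lim_{\vec\epsilon\searrow0}\liminf_{n\to\infty}h^{\vec\epsilon}(x_n)=\lim_{\vec\epsilon\searrow0}\limsup_{n\to\infty}h^{\vec\epsilon}(x_n).
\end{equation}
His theorem allows non-compact strategy spaces. It requires Vietoris continuous constraints, and payoffs that are uniformly continuous in the parameter and the opponents' strategies, uniformly over the player's own strategy.

These requirements are severe on unbounded sets. The payoff $y_1y_2$ with $y_1\in\R$ violates the second, and a rotating half-plane violates the first. Linear-quadratic games and the Lagrangian games of convex programs are therefore typically not covered. The hypotheses cannot simply be deleted, since \eqref{Eq:Main} fails for some bilinear games. Our aim is to find what should replace them.

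The use of approximate equilibria to restore lost equilibria goes back at least to Fudenberg and Levine~\cite{FL}; see also \cite{LP,MR99,MR02}. Variational convergence of games is studied in \cite{GP,JW,RoW} and recently in \cite{CFL}, and non-compact zero-sum games in \cite{FKZ}. With one player, recovering the optimizers amounts to convergence of the optimal values \cite[Theorem~7.31]{RW}. The results known to us that recover all equilibria of a game control distant deviations through compactness, coercivity, or a uniformity or tightness hypothesis on the approximating games. We ask which limit games need no such hypothesis.

A second related literature links stability to boundedness of the solution set. This includes Robinson's theorem on linear programs~\cite{Rob77} and the stability theory of monotone variational inequalities \cite[Chapter~5]{FP}. These results provide \emph{some} exact solution of the perturbed problem near the original solution set. The identity \eqref{Eq:Main} requires, near \emph{every} equilibrium, a profile that is almost optimal against all deviations, however distant.

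Our results are summarized in Figure~\ref{Fig:Summary}. They use the approximate equilibria of \cite{Feinstein} unchanged. Theorem~\ref{Thm:Fragile} contains Feinstein's theorem and admits concave players for whom no uniformity is assumed. It shows that an equilibrium can be lost only if it is \emph{fragile}, a property of the limit game, and that every fragile equilibrium of a finite-dimensional game is lost under some perturbation. Theorem~\ref{Thm:Free} makes this explicit for monotone, quadratic and two-player zero-sum games: either every equilibrium survives every perturbation, or there is a \emph{free direction} and one perturbation loses them all. Theorem~\ref{Thm:Generic} treats games with neither concavity nor equicontinuity.

\begin{figure}[t]
\centering
\fbox{\small\begin{tabular}{lll}
\emph{Games} & \emph{\eqref{Eq:Main} holds} & \emph{if and only if}\\[3pt]
concave, in $\R^m$ & under all perturbations & no equilibrium is fragile\\
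monotone or quadratic, in $\R^m$ & under all perturbations & there is no free direction\\
continuous, on Polish $\Y_i$ & generically, in all games & $\forall i$: $\Y_i$ compact or $\Y_{-i}$ $\sigma$-compact
\end{tabular}}
\caption{Exact conditions for \eqref{Eq:Main}. In the first two rows the games and their perturbations are continuous and concave. In the second, the limit game has uncoupled constraints and an equilibrium.}
\label{Fig:Summary}
\end{figure}

Section~\ref{Sec:Example} illustrates the problem with two bilinear games. Section~\ref{Sec:Main} states and proves the results, and Section~\ref{Sec:Conclusion} concludes. Standard facts on value functions and convexity are collected in Appendices~\ref{App:Value} and~\ref{App:Convex}.

\section{Motivating example}\label{Sec:Example}
Let $x\in[0,\frac12]$ and $\ell\in\{-1,0\}$. Player 1 chooses $\lambda\in\R$, player 2 chooses $(a,b)\in[\ell,1]\times[0,1]$, and the payoffs are
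\[f_1=-f_2=\lambda(a+x)-xb.\]
Unless $a=-x$, player 1 can earn an arbitrarily large payoff. Her value function is thus discontinuous at every equilibrium, and each equilibrium of the game at $0$ leaves her an infinite gain from deviating at any $x>0$.

Take first $\ell=-1$. Then
\[h(0)=\{(0,0,b)\mid b\in[0,1]\},\qquad h(x)=\{(0,-x,1)\}\quad\text{for }x>0.\]
Exact equilibria recover a single point of $h(0)$. At the displaced profile $(0,-x,b)$, however, no player can gain more than $x$, and so approximate equilibria recover all of $h(0)$. Theorem~\ref{Thm:Free} shows that a suitable displacement exists for every continuous concave perturbation of this game.

Now take $\ell=0$. Then $h(0)=[0,\infty)\times\{0\}\times[0,1]$. For $x>0$ the value of player 1 is infinite at every profile, and both limits in \eqref{Eq:Main} are empty. What separates the two cases is that, for $\ell=0$ and $x=0$, increasing $\lambda$ never harms player 1, whatever her opponent does. This is what we will call a free direction.

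\section{Limits of approximate Nash equilibria}\label{Sec:Main}

\subsection{Setting and notation}\label{Sec:Setting}
There is a finite set $I$ of $N$ players. The parameter space $\X$ and the strategy spaces $\Y_i$ are nonempty metric spaces. We put $\Y=\prod_i\Y_i$ and $\Y_{-i}=\prod_{j\ne i}\Y_j$. Player $i$ maximizes $f_i(x,y_i,y_{-i})$ over $y_i\in F_i(x,y_{-i})\subseteq\Y_i$. The following is assumed throughout.

\begin{assumption}\label{Ass:Basic}
Each $f_i:\X\times\Y\to\R$ is continuous. Each $F_i$ has nonempty values and a closed graph, and is lower continuous: if $p_n\to p$ in $\X\times\Y_{-i}$ and $z\in F_i(p)$, then $z_n\to z$ for some $z_n\in F_i(p_n)$.
\end{assumption}

The value of player $i$ is
\[v_i(x,y_{-i})=\sup\{f_i(x,z,y_{-i})\mid z\in F_i(x,y_{-i})\}\in(-\infty,\infty],\]
and $H_i(x,y)$ is the set of maximizers. The set of Nash equilibria is $h(x)=\{y\mid y_i\in H_i(x,y)\ \forall i\}$. Let $\tau_\epsilon(t)=\max\{-1/\epsilon,\min\{t,1/\epsilon\}\}$. As in \cite{Feinstein}, for $\vec\epsilon\in\R^3_{++}$ the set $h^{\vec\epsilon}(x)$ consists of the $y\in\Y$ such that, for every $i$,
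\[\tau_{\epsilon_2}(f_i(x,y))>\tau_{\epsilon_2}(v_i(x,y_{-i}))-\epsilon_1,\qquad \dist(y_i,F_i(x,y_{-i}))<\epsilon_3.\]
A point lies in $\liminf_nA_n$ (respectively $\limsup_nA_n$) if each of its neighborhoods meets $A_n$ for all large $n$ (respectively for infinitely many $n$). For a sequence $x_n\to x$, the two limits in \eqref{Eq:Main} are
\[\Li=\bigcap_{\vec\epsilon}\liminf_{n}h^{\vec\epsilon}(x_n),\qquad \Ls=\bigcap_{\vec\epsilon}\limsup_{n}h^{\vec\epsilon}(x_n).\]
We do not assume that $h(x)$ or $h(x_n)$ is nonempty. The first lemma is a routine reduction of the problem to the value functions.

\begin{lemma}\label{Lem:Recover}
Let $x_n\to x$.
\begin{enumerate}
\item $\Li\subseteq\Ls\subseteq h(x)$.
\item An equilibrium $y^*\in h(x)$ lies in $\Li$ if and only if, for every neighborhood $V$ of $y^*$, every $\eta>0$ and all large $n$, some $y\in V$ satisfies
\begin{equation}\label{Eq:Recover}
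v_i(x_n,y_{-i})\le f_i(x,y^*)+\eta\qquad\text{for all }i\in I.
\end{equation}
The same holds for $\Ls$ with ``infinitely many $n$'' in place of ``all large $n$''.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\tau_\epsilon$ is nondecreasing and $1$-Lipschitz, and $t\le\tau_\epsilon(t)$ whenever $\tau_\epsilon(t)<1/\epsilon$.

(i) If $y^*\in\Ls$, there are $n_k\to\infty$ and $y^k\to y^*$ with $y^k\in h^{(1/k,1/k,1/k)}(x_{n_k})$. Since $F_i$ has a closed graph, $y_i^*\in F_i(x,y^*_{-i})$. The payoffs $f_i(x_{n_k},y^k)$ are bounded, so $v_i(x_{n_k},y^k_{-i})<f_i(x_{n_k},y^k)+1/k$ for large $k$. Lower semicontinuity of $v_i$ (Lemma~\ref{Lem:Value}) gives $v_i(x,y^*_{-i})\le f_i(x,y^*)$.

(ii) Suppose the condition holds, and fix $\vec\epsilon$. For $V$ small, $n$ large and $y\in V$, Assumption~\ref{Ass:Basic} gives $f_i(x_n,y)>f_i(x,y^*)-\epsilon_1/2$ and $\dist(y_i,F_i(x_n,y_{-i}))<\epsilon_3$. Any such $y$ that satisfies \eqref{Eq:Recover} with $\eta=\epsilon_1/2$ belongs to $h^{\vec\epsilon}(x_n)$.

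Conversely, given $\eta$, choose $\vec\epsilon$ with $\epsilon_1=\eta/2$ and $1/\epsilon_2>\max_i|f_i(x,y^*)|+\eta$. For $V$ small and $n$ large, $|f_i(x_n,\cdot)-f_i(x,y^*)|\le\eta/2$ on $V$. Every $y\in V\cap h^{\vec\epsilon}(x_n)$ then has $\tau_{\epsilon_2}(v_i(x_n,y_{-i}))<f_i(x,y^*)+\eta<1/\epsilon_2$, which implies \eqref{Eq:Recover}.
\end{proof}

\subsection{Games with concave players}\label{Sec:Concave}
We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}\label{Ass:Concave}
There is a set $J\subseteq I$ with the following properties. For $i\in J$, the space $\Y_i$ is a closed convex subset of $\R^{m_i}$, the map $F_i$ has convex values, and $f_i$ is concave in $y_i$. For $i\notin J$, the function $v_i$ is upper semicontinuous.
\end{assumption}

By Lemma~\ref{Lem:Value}, the hypotheses of \cite[Theorem~3.15]{Feinstein} imply Assumptions~\ref{Ass:Basic} and~\ref{Ass:Concave} with $J=\emptyset$. A \emph{perturbation} of the game at $x$ is any parameterized game on the same spaces $\Y_i$ that satisfies both assumptions with the same $J$, together with a convergent sequence of parameters at whose limit the payoffs and constraints are $f_i(x,\cdot)$ and $F_i(x,\cdot)$.

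\begin{definition}\label{Def:Fragile}
A \textbf{reply rule} at $x$ is a family of continuous maps $\zeta_i:\Y_{-i}\to\Y_i$, $i\in J$, with $\zeta_i(y_{-i})\in F_i(x,y_{-i})$. An equilibrium $y^*\in h(x)$ is \textbf{fragile} if there are $\eta>0$ and a neighborhood $V$ of $y^*$ with the following property. For every compact $K\subseteq V$ and every $\delta>0$ there is a reply rule such that, at each $y\in K$, some $i\in J$ has
\begin{equation}\label{Eq:Gain}
g_i(y):=f_i(x,\zeta_i(y_{-i}),y_{-i})-f_i(x,y^*)+\delta\,|\zeta_i(y_{-i})-y_i^*|>\eta.
\end{equation}
\end{definition}

In words, an arbitrarily small subsidy per unit of distance gives some player a fixed gain at every profile near $y^*$. The definition involves only the game at $x$.

\begin{theorem}\label{Thm:Fragile}
Let Assumptions~\ref{Ass:Basic} and~\ref{Ass:Concave} hold, and let $y^*\in h(x)$.
\begin{enumerate}
\item If $y^*$ is not fragile, then $y^*\in\Li$ for every sequence $x_n\to x$. Hence \eqref{Eq:Main} holds whenever no equilibrium at $x$ is fragile.
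\item If $y^*$ is fragile and $\Y$ is locally compact, then $y^*\notin\Ls$ for some perturbation of the game at $x$.
\end{enumerate}
For locally compact $\Y$, therefore, \eqref{Eq:Main} holds under all perturbations if and only if no equilibrium at $x$ is fragile.
\end{theorem}
\begin{proof}
Write $f_i^*=f_i(x,y^*)=v_i(x,y^*_{-i})$.

(i) Suppose that $y^*\notin\Li$. We show that $y^*$ is fragile. By Lemma~\ref{Lem:Recover}, after passing to a subsequence, there are $\eta\in(0,1)$ and a neighborhood $V$ of $y^*$ such that
\begin{equation}\label{Eq:Bad}
\text{for all $n$ and all $y\in V$, some player $i$ has }v_i(x_n,y_{-i})>f_i^*+2\eta.
\end{equation}
For $i\in J$, let $\Pi_i(x',y_{-i},z)$ be the projection of $z$ onto $F_i(x',y_{-i})$. It is jointly continuous by Lemma~\ref{Lem:Argmax}. Put $a_i^n(y_{-i})=\Pi_i(x_n,y_{-i},y_i^*)$. Shrink $V$ and discard finitely many $n$. By upper semicontinuity we may then assume that the player in \eqref{Eq:Bad} always lies in $J$, and by continuity that
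\begin{equation}\label{Eq:Anchor}
|a_i^n(y_{-i})-y_i^*|\le1,\qquad f_i(x_n,a_i^n(y_{-i}),y_{-i})\ge f_i^*-1\qquad(y\in V,\ i\in J).
\end{equation}
Fix a compact $K\subseteq V$ and $\delta>0$.

\emph{Step 1: continuous deviations.} Fix $n$. For $i\in J$ and $k\in\N$, the function $z\mapsto f_i(x_n,z,y_{-i})-|z|^2/k$ is strongly concave, so it has a unique maximizer on $F_i(x_n,y_{-i})$. By Lemma~\ref{Lem:Argmax}, the maximizer and the maximal value $w_{i,k}$ are continuous in $y_{-i}$. As $k\to\infty$, $w_{i,k}$ increases to $v_i(x_n,\cdot)$. By \eqref{Eq:Bad}, the increasing open sets $\bigcup_{i\in J}\{y\mid w_{i,k}(y_{-i})>f_i^*+2\eta\}$ cover $K$, so one of them contains $K$. Denote the corresponding maximizers by $\xi_i^n$. At each $y\in K$, some $i\in J$ satisfies
\begin{equation}\label{Eq:Xi}
f_i(x_n,\xi_i^n(y_{-i}),y_{-i})>f_i^*+2\eta.
\end{equation}

\emph{Step 2: bounded deviations.} Let $R=1+3/\delta$. Omitting the argument $y_{-i}$, set
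\[\sigma_i^n=a_i^n+\frac{R}{\max\{R,|\xi_i^n-a_i^n|\}}\,(\xi_i^n-a_i^n)\in F_i(x_n,y_{-i}).\]
This map is continuous, and $|\sigma_i^n-y_i^*|\le R+1$ on $K$. Whenever $y\in K$ and $i$ satisfy \eqref{Eq:Xi},
\begin{equation}\label{Eq:Sigma}
f_i(x_n,\sigma_i^n,y_{-i})-f_i^*+\delta|\sigma_i^n-y_i^*|>2\eta.
\end{equation}
This is clear if $\sigma_i^n=\xi_i^n$. Otherwise $|\sigma_i^n-y_i^*|\ge R-1=3/\delta$, while concavity, \eqref{Eq:Anchor} and \eqref{Eq:Xi} give $f_i(x_n,\sigma_i^n,y_{-i})\ge f_i^*-1$. The left side of \eqref{Eq:Sigma} is then at least $2>2\eta$.

\emph{Step 3: transfer to the limit game.} The maps $\zeta_i^n(y_{-i})=\Pi_i(x,y_{-i},\sigma_i^n(y_{-i}))$ form a reply rule at $x$. Consider any indices $n_k\to\infty$ and points $y^k\in K$. Along a subsequence, $y^k\to y$ and $\sigma_i^{n_k}(y^k_{-i})\to z$ for some $y$ and $z$. The graph of $F_i$ is closed, so $z\in F_i(x,y_{-i})$, and hence also $\zeta_i^{n_k}(y^k_{-i})\to z$. It follows that
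\[|\zeta_i^n-\sigma_i^n|\to0\quad\text{and}\quad f_i(x,\zeta_i^n,y_{-i})-f_i(x_n,\sigma_i^n,y_{-i})\to0\]
uniformly on $K$. By \eqref{Eq:Sigma}, for large $n$ the rule $\zeta^n$ has the property required in Definition~\ref{Def:Fragile}. The last assertion of (i) follows from Lemma~\ref{Lem:Recover}(i).

(ii) Let $K\subseteq V$ be a compact neighborhood of $y^*$, and let $\zeta^n$ be the reply rule for $K$ and $\delta=1/n$. Take the parameter space $\{0\}\cup\{1/n\mid n\in\N\}$, with constraints $F_i(x,\cdot)$ at every parameter. Use the payoffs $f_i(x,\cdot)$, except that at the parameter $1/n$ each $i\in J$ receives
\[f_i(x,y)+\frac1n\,\frac{\ip{\zeta_i^n(y_{-i})-y_i^*}{y_i-y_i^*}}{\max\{1,|\zeta_i^n(y_{-i})-y_i^*|\}}.\]
The added term is continuous, affine in $y_i$, and at most $|y_i-y_i^*|/n$ in absolute value. So this defines a perturbation. At $y_i=\zeta_i^n(y_{-i})$ the added term is at least $(|\zeta_i^n(y_{-i})-y_i^*|-1)/n$. By \eqref{Eq:Gain}, at each $y\in K$ some player $i$ has value greater than $f_i^*+\eta-1/n$. Lemma~\ref{Lem:Recover}(ii) gives $y^*\notin\Ls$.
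\end{proof}

\begin{remark}\label{Rem:Known}
If $J=\emptyset$, no equilibrium is fragile, and Theorem~\ref{Thm:Fragile}(i) gives \cite[Theorem~3.15]{Feinstein}. Nor is $y^*$ fragile when $H_i(x,y^*)$ is bounded for all $i\in J$. Indeed, taking $K=\{y^*\}$ and $\delta\to0$ in \eqref{Eq:Gain}, Lemma~\ref{Lem:Ray} would give a ray of best responses. This is the classical situation in which the value of a concave program is continuous (cf.~\cite{Hogan}). The next section reaches games, such as the first one in Section~\ref{Sec:Example}, in which it is not.
\end{remark}

\subsection{Monotone, quadratic and zero-sum games}\label{Sec:Free}
In this section Assumption~\ref{Ass:Concave} holds with $J=I$, and the constraints of the limit game are uncoupled: $F_i(x,\cdot)\equiv S_i$. Constraints at other parameters may be coupled. We drop $x$ from the payoffs, put $S=\prod_iS_i\subseteq\R^m$, and use the Nikaid\^o--Isoda function~\cite{NI}
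\[\Psi(y,z)=\sum_{i\in I}\bigl[f_i(z_i,y_{-i})-f_i(y)\bigr],\qquad y,z\in S.\]

\begin{definition}
A vector $d\in\R^m\setminus\{0\}$ is a \textbf{free direction} if $y+sd\in S$ and $\Psi(y,y+sd)\ge0$ for all $y\in S$ and $s\ge0$.
\end{definition}

Call the game \emph{smooth} if each $f_i$ is differentiable in $y_i$ on $S$ and $T(y)=-(\nabla_{y_i}f_i(y))_{i\in I}$ is continuous on $S$. In that case $y^*\in S$ is an equilibrium if and only if $\ip{T(y^*)}{a-y^*}\ge0$ for all $a\in S$. We consider two classes of limit games, which go back to \cite{Rosen} and \cite{NI} respectively.
\begin{itemize}
\item[(M)] The game is smooth and monotone: $\ip{T(y)-T(z)}{y-z}\ge0$ for all $y,z\in S$.
\item[(C)] For each $i$ there is a continuous $c_i:S_{-i}\to\R$ such that $f_i(z_i,\cdot)+c_i$ is convex on $S_{-i}$ for every $z_i\in S_i$.
\end{itemize}
Class (C) contains every two-player zero-sum concave game, smooth or not. It also contains every concave game whose payoffs are polynomials of degree at most two, monotone or not: let $c_i$ cancel the terms that do not involve $y_i$. Neither property is required at the parameters $x_n$.

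\begin{theorem}\label{Thm:Free}
Suppose that the game at $x$ satisfies \textup{(M)} or \textup{(C)}.
\begin{enumerate}
\item If it has no free direction, then \eqref{Eq:Main} holds for every sequence $x_n\to x$.
\item If it has a free direction, then the game with strategy spaces $S_i$ has a perturbation with $\Ls=\emptyset$, in which each perturbed game has a Nash equilibrium.
\end{enumerate}
\end{theorem}

To prove (i) we must extract a single direction, valid on all of $S$, from reply rules that are given only near $y^*$ and may vary arbitrarily fast. We do so by evaluating them at a fixed point. Given $y^*\in h(x)$, translate the strategies and payoffs so that
\begin{equation}\label{Eq:Normal}
y^*=0,\qquad f_i(0)=0,\qquad\text{and hence}\quad f_i(z_i,0)\le0\quad\text{for all }z_i\in S_i.
\end{equation}
Write $K_\rho=\{y\in S\mid |y|\le\rho\}$.

\begin{lemma}\label{Lem:Field}
Suppose that the game is smooth and that $y^*=0$ is fragile. For every $t\ge1$ there are $\rho\in(0,1/t]$ and a continuous $u:K_\rho\to\R^m$ with $|u|\equiv1$ such that, for all $y\in K_\rho$ and $i\in I$,
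\begin{equation}\label{Eq:Field}
p^i(y):=(y_i+tu_i(y),y_{-i})\in S,\qquad \ip{T_i(p^i(y))}{u_i(y)}\le\rho/t.
\end{equation}
\end{lemma}
\begin{proof}
Take $\eta$ and $V$ from Definition~\ref{Def:Fragile}. By \eqref{Eq:Normal} and uniform continuity on compact sets, there is $\rho\in(0,1/t]$ such that $K_\rho\subseteq V$ and
\begin{equation}\label{Eq:Near}
f_i(z_i,y_{-i})\le\eta/4\qquad\text{for all $i$, $y\in K_\rho$ and $z_i\in S_i$ with }|z_i|\le t+1.
\end{equation}
Let $\delta=\min\{\rho/t,\eta/(4t+4)\}$. Let $\zeta$ be the reply rule for $K_\rho$ and $\delta$, with gains $g_i$ as in \eqref{Eq:Gain}. The vector $((g_i(y)-\eta/2)^+)_{i\in I}$ does not vanish on $K_\rho$. Let $\theta(y)$ be its normalization to unit length, and define the continuous maps
\[u_i(y)=\theta_i(y)\,\frac{\zeta_i(y_{-i})-y_i}{\max\{t,|\zeta_i(y_{-i})-y_i|\}}.\]
If $\theta_i=0$, then $u_i=0$ and \eqref{Eq:Field} is trivial. If $\theta_i>0$, then $g_i>\eta/2$, so \eqref{Eq:Near} forces $|\zeta_i|>t+1$ and thus $|\zeta_i-y_i|>t$. In both cases $|u_i|=\theta_i$, so $|u|=1$.

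When $\theta_i>0$, the point $w=y_i+tu_i$ lies on the segment $[y_i,\zeta_i)\subseteq S_i$ and has $|w|\le t+1$. By concavity and \eqref{Eq:Near},
\[\ip{T_i(p^i)}{\zeta_i-w}\le f_i(w,y_{-i})-f_i(\zeta_i,y_{-i})\le\delta|\zeta_i|-\eta/4\le\delta|\zeta_i-w|.\]
Since $u_i=\theta_i(\zeta_i-w)/|\zeta_i-w|$ and $\theta_i\delta\le\rho/t$, this proves \eqref{Eq:Field}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Free}]
(i) By Theorem~\ref{Thm:Fragile}, it suffices to construct a free direction from a fragile equilibrium, normalized as in \eqref{Eq:Normal}.

\emph{Case} (M). For $t\ge1$, take $\rho$, $u$ and $p^i$ from Lemma~\ref{Lem:Field}. Apply Lemma~\ref{Lem:VI} to $b(y)=\sum_iT(p^i(y))$, and evaluate $b$, $u$ and $p^i$ at the resulting point $y\in K_\rho$. Monotonicity and the equilibrium condition give $\ip{T(p^i)}{p^i}\ge\ip{T(0)}{p^i}\ge0$. By \eqref{Eq:Field},
\[\ip{T(p^i)}{y}=\ip{T(p^i)}{p^i}-t\ip{T_i(p^i)}{u_i}\ge-\rho,\]
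so $\ip by\ge-N\rho$. For every $a\in S$, Lemma~\ref{Lem:VI} now gives $\ip b{a-y}\ge(|a|/\rho)\ip by\ge-N|a|$. Therefore
\[\sum_i\ip{T(p^i)}{p^i-a}=\ip b{y-a}+t\sum_i\ip{T_i(p^i)}{u_i}\le N(|a|+1).\]
For $0\le s<t$, put $q^i=a+(s/t)(p^i-a)\in S$. Since $p^i-q^i$ is a positive multiple of $p^i-a$, monotonicity yields $\ip{T(q^i)}{p^i-a}\le\ip{T(p^i)}{p^i-a}$. Thus
\begin{equation}\label{Eq:Mono}
\sum_i\Bigl\langle T(q^i),\frac{p^i-a}{t}\Bigr\rangle\le\frac{N(|a|+1)}{t}.
\end{equation}
The points $y$ and $u$ depend on $t$ but not on $a$ or $s$. Let $t\to\infty$ along a sequence on which $u$ converges to a unit vector $d$. Then $(p^i-a)/t\to(d_i,0)$ and $q^i\to(a_i+sd_i,a_{-i})$. As $S$ is a closed product set, $a+sd\in S$. Concavity and \eqref{Eq:Mono} give
\[\Psi(a,a+sd)\ge-s\sum_i\ip{T_i(a_i+sd_i,a_{-i})}{d_i}\ge0.\]
So $d$ is free.

\emph{Case} (C). We may assume $c_i(0)=0$. The function
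\[\Phi(y,z)=\sum_i\bigl[f_i(z_i,y_{-i})+c_i(y_{-i})\bigr]\]
is convex in $y$ and concave in $z$. It satisfies $\Phi(0,\cdot)\le0$ and $\Psi(y,z)=\Phi(y,z)-\Phi(y,y)$. With $\eta$ and $V$ from Definition~\ref{Def:Fragile}, fix $\rho>0$ such that $K_\rho\subseteq V$ and $\sum_i(|f_i(0,y_{-i})|+|c_i(y_{-i})|)\le\eta/2$ on $K_\rho$. The function $\phi(z)=\min_{y\in K_\rho}\Phi(y,z)$ is continuous, concave and nonpositive on $S$.

For $\delta>0$, take the reply rule $\zeta$ for $K_\rho$ and $\delta$. Put $\theta_i=\min\{1,g_i^+/\eta\}$ and $z_i(y)=\theta_i(y)\zeta_i(y_{-i})\in S_i$. By concavity,
\[f_i(z_i(y),y_{-i})+\delta|z_i(y)|\ge\theta_i(y)g_i(y)-|f_i(0,y_{-i})|.\]
At each $y\in K_\rho$ all the products $\theta_ig_i$ are nonnegative and one exceeds $\eta$. Hence
\[\Phi(y,z(y))+N\delta|z(y)|>\eta/2\qquad\text{on }K_\rho.\]
The correspondence $y\mapsto\argmin_{a\in K_\rho}\Phi(a,z(y))$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $y$, and $z^\delta=z(y)$ satisfies
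\[\phi(z^\delta)+N\delta|z^\delta|>\eta/2.\]
It follows that $|z^\delta|>\eta/(2N\delta)$ and $\phi(z^\delta)/|z^\delta|\ge-N\delta$. Let $d$ be a cluster point of $z^\delta/|z^\delta|$ as $\delta\to0$. By Lemma~\ref{Lem:Ray}, $td\in S$ and $\phi(td)\ge\phi(0)$ for all $t\ge0$.

Given $a\in S$, choose $\mu\in(0,1]$ with $\mu a\in K_\rho$. Then
\[\phi(0)\le\Phi(\mu a,td)\le\mu\Phi(a,td)+(1-\mu)\Phi(0,td)\le\mu\Phi(a,td).\]
So $\Phi(a,\cdot)$ is bounded below on the ray $\{td\mid t\ge0\}$. Lemma~\ref{Lem:Ray} gives $a+sd\in S$ and $\Phi(a,a+sd)\ge\Phi(a,a)$ for all $s\ge0$. So $d$ is free.

(ii) Let $d$ be free with $|d|=1$, and translate so that $0\in S$. On $S$, with no further constraints, define
\begin{align*}
\tilde f_i^n(y)&=f_i(y)+\ip{d_i}{y_i}/n,\\
C_i^n(y_{-i})&=1+\max\{\tilde f_i^n(z,y_{-i})-\tilde f_i^n(0,y_{-i})\mid z\in S_i,\ |z|\le1\},\\
f_i^n(y)&=\tilde f_i^n(y)-C_i^n(y_{-i})\,(|y_i|-2n^2)^+.
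\end{align*}
The payoffs $f_i^n$ are continuous, concave in $y_i$, and converge to $f_i$ uniformly on bounded sets. They therefore define a perturbation. Along any ray from $0$, the slope of $\tilde f_i^n(\cdot,y_{-i})$ beyond radius $1$ is at most $C_i^n(y_{-i})-1$. Thus, under $f_i^n$, a strategy of norm greater than $2n^2$ is dominated by its rescaling to norm $2n^2$. The game restricted to $|y_i|\le2n^2$ has an equilibrium by Kakutani's theorem, and this is an equilibrium of the unrestricted game.

If $|y|\le n^2$, the deviations $y_i+n^2d_i$ incur no penalty. Since $d$ is free, the values in the $n$th game satisfy
\[\sum_iv_i^n(y_{-i})\ge\sum_if_i(y)-|y|/n+n.\]
The right side tends to infinity uniformly on bounded sets, so $\Ls=\emptyset$ by Lemma~\ref{Lem:Recover}.
\end{proof}

\begin{corollary}\label{Cor:Bounded}
If the game at $x$ satisfies \textup{(M)} and $h(x)$ is bounded, then \eqref{Eq:Main} holds for every sequence $x_n\to x$. A two-player zero-sum concave game with strategy spaces $S_1,S_2$ satisfies \eqref{Eq:Main} under all perturbations if and only if its set of equilibria is bounded.
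\end{corollary}
\begin{proof}
If $h(x)=\emptyset$, use Lemma~\ref{Lem:Recover}(i). Otherwise let $y^*\in h(x)$. Under (M), Minty's lemma (see \cite{FP}) states that $z\in S$ is an equilibrium if and only if $\ip{T(a)}{a-z}\ge0$ for all $a\in S$. If $d$ is free, differentiating $\Psi(a,a+sd)$ at $s=0$ gives $\ip{T(a)}d\le0$ for all $a\in S$. Then $y^*+sd\in h(x)$ for all $s\ge0$, so $h(x)$ is unbounded.

In a two-player zero-sum game $\Psi(y,z)=-\Psi(z,y)$, so $h(x)$ is the closed convex set $\{z\in S\mid\Psi(y,z)\ge0\ \forall y\in S\}$. By Lemma~\ref{Lem:Ray}, applied to each $\Psi(y,\cdot)$, a vector $d\ne0$ is free if and only if $h(x)$ contains the ray from $y^*$ in direction $d$. Such a ray exists exactly when $h(x)$ is unbounded. Both claims now follow from Theorem~\ref{Thm:Free}.
\end{proof}

\begin{example}
Theorem~\ref{Thm:Free}(i) does not extend to all concave games. Let $S=\R\times[-1,2]$, $f_1=y_1y_2^2(1-y_2)$ and $f_2=-y_2^2$. There is no free direction, because $y_2^2(1-y_2)$ takes both signs. Yet the equilibrium $0$ is fragile: take $V=\{y_2<1\}$, $\eta=1$, $\zeta_1\equiv2/\delta$ and $\zeta_2\equiv0$.
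\end{example}

For general smooth games Lemma~\ref{Lem:Field} still yields a first-order test, analogous to the dual form of Robinson's constraint qualification~\cite{Rob76}.

\begin{proposition}\label{Prop:Test}
Let the game at $x$ be smooth, and let $T$ be differentiable at $y^*\in h(x)$ with Jacobian $M$. Suppose that no $d\ne0$ satisfies both
\[y_i^*+sd_i\in H_i(x,y^*)\quad(i\in I,\ s\ge0)\qquad\text{and}\qquad\ip d{M(a-y^*)}\le0\quad(a\in S).\]
Then $y^*\in\Li$ for every sequence $x_n\to x$.
\end{proposition}
\begin{proof}
Otherwise $y^*$ is fragile, and we normalize as in \eqref{Eq:Normal}. For $t\ge1$, take $\rho$ and $u$ from Lemma~\ref{Lem:Field}. Apply Lemma~\ref{Lem:VI} to $b=-M^\top u$. At the resulting point $y$,
\[\ip u{Ma}\le(1+|a|/\rho)\ip u{My}\qquad\text{for all }a\in S.\]
Concavity and \eqref{Eq:Field} give $\ip{T(y)}u\le N\rho/t$. Since $y+tu\in S$, the equilibrium condition gives $\ip{T(0)}u\ge-|T(0)|\rho/t$. As $t\to\infty$ we have $\rho\to0$, and so
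\[\ip u{My}=\ip u{T(y)-T(0)}+o(\rho)\le o(\rho).\]
Thus any cluster point $d$ of $u$ is a unit vector with $\ip d{Ma}\le0$ for all $a\in S$. Concavity and \eqref{Eq:Field} also give $f_i(y_i+su_i,y_{-i})\ge f_i(y)-s\rho/t$ for $0\le s\le t$. In the limit $sd_i\in H_i(x,0)$ for all $s\ge0$, a contradiction.
\end{proof}

\subsection{Games without concavity}\label{Sec:Generic}
We now keep only Assumption~\ref{Ass:Basic}. Call $x\in\X$ \emph{exceptional} if \eqref{Eq:Main} fails for some sequence $x_n\to x$. Part (i) below adapts the category argument of Fort~\cite{Fort}. Part (ii) uses Hurewicz's theorem: a Polish space that is not $\sigma$-compact contains a closed subspace homeomorphic to $\N^\N$ \cite[Theorem~7.10]{Kechris}.

\begin{theorem}\label{Thm:Generic}
\begin{enumerate}
\item Suppose that, for each $i$, either $v_i$ is upper semicontinuous or $\Y_{-i}$ is $\sigma$-compact. Then the exceptional parameters form a meager subset of $\X$.
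\item Suppose that, for some $i\ne j$, the space $\Y_i$ is not compact and $\Y_j$ is Polish but not $\sigma$-compact. Then there is a game with $\X=[0,1]$, bounded continuous payoffs, no constraints and a unique equilibrium at each parameter, such that every $x$ is the limit of a sequence with $\Ls=\emptyset$.
\end{enumerate}
Hence, on given Polish strategy spaces, the exceptional set is meager for all parameterized games if and only if, for each $i$, either $\Y_i$ is compact or $\Y_{-i}$ is $\sigma$-compact.
\end{theorem}
\begin{proof}
(i) Let $D$ be the set of players whose value is not upper semicontinuous. If $D=\emptyset$, apply Theorem~\ref{Thm:Fragile} with $J=\emptyset$. Put $Z=\Y_{-i}$ if $D=\{i\}$, and $Z=\Y$ if $|D|\ge2$. In both cases $Z$ is $\sigma$-compact, and each $v_i$ with $i\in D$ can be viewed as a lower semicontinuous function on $\X\times Z$. For $U$ in a countable base of $Z$ and $q\in\mathbb{Q}^D$, let
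\[A_{U,q}=\{x\in\X\mid\text{some $z\in U$ has $v_i(x,z)\le q_i$ for all }i\in D\}.\]
The set $U$ is a countable union of compact sets, and projection along a compact factor preserves closedness. So $A_{U,q}$ is an $F_\sigma$ set. The set $A_{U,q}\setminus\inter A_{U,q}$ is then an $F_\sigma$ set with empty interior, hence meager.

Let $x$ lie outside these countably many meager sets, and let $x_n\to x$. Fix $y^*\in h(x)$, $\eta>0$ and a neighborhood $V$ of $y^*$. After shrinking $V$, the players outside $D$ satisfy \eqref{Eq:Recover} on all of $V$ for large $n$. Choose $U$ containing the $Z$-component of $y^*$ and contained in the projection of $V$ to $Z$. Choose rational $q_i\in(f_i(x,y^*),f_i(x,y^*)+\eta)$. Then $x\in A_{U,q}$, so $x\in\inter A_{U,q}$, and $x_n\in A_{U,q}$ for large $n$. Lemma~\ref{Lem:Recover} gives $y^*\in\Li$.

(ii) Say $i=1$ and $j=2$. Let $W$ be $[0,1]$ retopologized as the disjoint sum of its irrationals, with their usual topology, and its rationals, with the discrete topology. Then $W$ embeds as a closed subspace of $\N^\N$: map the irrationals homeomorphically onto the sequences beginning with $1$, and the $k$th rational to $(k+1,1,1,\dots)$. By Hurewicz's theorem there is a closed embedding $\varphi:W\to\Y_2$. Its graph $\Gamma$ is closed in $[0,1]\times\Y_2$, because $\varphi^{-1}:\varphi(W)\to[0,1]$ is continuous on a closed set.

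Put $r(x,y_2)=\min\{1,\dist((x,y_2),\Gamma)\}$ and fix points $o_k\in\Y_k$. Since $\Y_1$ is a non-compact metric space, there is an unbounded continuous $w:\Y_1\to[0,\infty)$. Define
\[f_1=\min\{2,\,w(y_1)r(x,y_2)\}-\min\{1,\dist(y_1,o_1)\},\qquad f_2=-r(x,y_2),\]
and $f_k=-\min\{1,\dist(y_k,o_k)\}$ for any other player $k$. The unique equilibrium at $x$ has $y_2=\varphi(x)$ and $y_k=o_k$ for $k\ne2$, and it pays player 1 zero. Moreover $v_1(x',y_{-1})\ge1$ whenever $y_2\ne\varphi(x')$.

Choose $x_n\to x$ irrational if $x$ is rational, and rational otherwise. Then some neighborhood of $\varphi(x)$ contains no $\varphi(x_n)$, so $\Ls=\emptyset$ by Lemma~\ref{Lem:Recover}.

The final assertion follows from (i), (ii) and Lemma~\ref{Lem:Value}.
\end{proof}

\begin{remark}
Part (i) covers all games on closed subsets of Euclidean spaces that satisfy Assumption~\ref{Ass:Basic}. Part (ii) applies when $\Y_1=\R$ and $\Y_2$ is the space of probability measures on $\R$ with the weak topology. These spaces arise when a mean field game is written as a game between a representative agent and the population.
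\end{remark}

\section{Conclusion}\label{Sec:Conclusion}
For finite-dimensional concave games, the limit game alone decides whether approximate equilibria recover all equilibria under every perturbation. The only obstruction is a fragile equilibrium, and in monotone, quadratic and two-player zero-sum games it reduces to a free direction. Without concavity, continuity gives the identity at generic parameters exactly on the Polish spaces described in Theorem~\ref{Thm:Generic}.

Our treatment of concave players uses finite dimensionality, both for compactness of bounded deviations and in the fixed point arguments. We have no exact criterion for concave players in infinite dimensions. We also do not treat the limit of a growing number of players raised in \cite{Feinstein}.

\appendix
\section{Value functions and maximizers}\label{App:Value}
The lemmas in both appendices are standard; see, e.g., \cite{Hogan,RW,FP}. We include proofs of the forms that we use.

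\begin{lemma}\label{Lem:Value}
Under Assumption~\ref{Ass:Basic}, $v_i$ is lower semicontinuous. It is upper semicontinuous if $\Y_i$ is compact. It is also upper semicontinuous if $F_i$ is upper continuous in the Vietoris sense and the functions $(x,y_{-i})\mapsto f_i(x,z,y_{-i})$, $z\in\Y_i$, are equicontinuous.
\end{lemma}
\begin{proof}
Write $p=(x,y_{-i})$ and $f_i(p,z)=f_i(x,z,y_{-i})$, and let $p_n\to p$. Each $z\in F_i(p)$ is a limit of points $z_n\in F_i(p_n)$, so $\liminf v_i(p_n)\ge f_i(p,z)$. If $\Y_i$ is compact, every subsequence of maximizers at $p_n$ has a cluster point in $F_i(p)$, so $\limsup v_i(p_n)\le v_i(p)$. In the last case, let $v_i(p)<c<\infty$. The open set $\{z\mid f_i(p,z)<c\}$ contains $F_i(p)$, and therefore contains $F_i(p_n)$ for large $n$. Hence $v_i(p_n)\le c+\sup_z|f_i(p_n,z)-f_i(p,z)|$, and the right side tends to $c$.
\end{proof}

\begin{lemma}\label{Lem:Argmax}
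Let $P$ be a metric space and $C\subseteq\R^m$ a closed convex set. Let $F$ be a lower continuous correspondence from $P$ to $C$ with a closed graph and nonempty convex values. Let $\phi:P\times C\to\R$ be continuous and concave in its second argument. If each $\phi(p,\cdot)$ has a unique maximizer $\xi(p)$ on $F(p)$, then $\xi$ is continuous.
\end{lemma}
\begin{proof}
Let $p_n\to p$ and choose $a_n\in F(p_n)$ with $a_n\to\xi(p)$. Suppose that $|\xi(p_n)-a_n|\ge r>0$ along a subsequence. The point $z_n\in[a_n,\xi(p_n)]$ at distance $r$ from $a_n$ satisfies $\phi(p_n,z_n)\ge\phi(p_n,a_n)$. A cluster point of $(z_n)$ is then a maximizer on $F(p)$ at distance $r$ from $\xi(p)$, a contradiction.
\end{proof}

\section{Recession directions and variational inequalities}\label{App:Convex}

\begin{lemma}\label{Lem:Ray}
Let $\phi$ be continuous and concave on a closed convex set $C\subseteq\R^m$. Let $z^k\in C$ satisfy $|z^k|\to\infty$, $z^k/|z^k|\to d$ and $\liminf\phi(z^k)/|z^k|\ge0$. Then $a+sd\in C$ and $\phi(a+sd)\ge\phi(a)$ for all $a\in C$ and $s\ge0$.
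\end{lemma}
\begin{proof}
Put $\lambda_k=s/|z^k|$. For large $k$ the point $(1-\lambda_k)a+\lambda_kz^k$ lies in $C$, and $\phi$ is at least $(1-\lambda_k)\phi(a)+\lambda_k\phi(z^k)$ there. These points converge to $a+sd$.
\end{proof}

The last lemma is the Hartman--Stampacchia theorem followed by a rescaling.

\begin{lemma}\label{Lem:VI}
Let $S\subseteq\R^m$ be closed and convex with $0\in S$. Let $\rho>0$, and let $b:K_\rho\to\R^m$ be continuous. Then some $y\in K_\rho$ satisfies
\[\ip{b(y)}a\ge(1+|a|/\rho)\ip{b(y)}y\qquad\text{for all }a\in S.\]
\end{lemma}
\begin{proof}
By Brouwer's theorem, some $y\in K_\rho$ is the projection of $y-b(y)$ onto $K_\rho$. Equivalently, $\ip{b(y)}{a'-y}\ge0$ for all $a'\in K_\rho$. Take $a'=a/(1+|a|/\rho)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{CFL} J.~Cotrina, R.~Fierro and R.~L\'opez. Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence. arXiv:2608.25789, 2026.
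\bibitem{FP} F.~Facchinei and J.-S.~Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{FKZ} E.~A.~Feinberg, P.~O.~Kasyanov and M.~Z.~Zgurovsky. Continuity of equilibria for two-person zero-sum games with noncompact action sets and unbounded payoffs. arXiv:1609.03990, 2016.
\bibitem{Feinstein} Z.~Feinstein. Continuity and sensitivity analysis of parameterized Nash games. arXiv:2007.04388, July 2020.
\bibitem{Fort} M.~K.~Fort, Jr. Points of continuity of semi-continuous functions. \emph{Publ. Math. Debrecen}, 2:100--102, 1951.
\bibitem{FL} D.~Fudenberg and D.~Levine. Limit games and limit equilibria. \emph{J. Econom. Theory}, 38:261--279, 1986.
\bibitem{GP} G.~G\"urkan and J.-S.~Pang. Approximations of Nash equilibria. \emph{Math. Program.}, 117:223--253, 2009.
\bibitem{Hogan} W.~W.~Hogan. Point-to-set maps in mathematical programming. \emph{SIAM Rev.}, 15:591--603, 1973.
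\bibitem{JW} A.~Jofr\'e and R.~J-B~Wets. Variational convergence of bifunctions: motivating applications. \emph{SIAM J. Optim.}, 24:1952--1979, 2014.
\bibitem{Kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{LP} R.~Lucchetti and F.~Patrone. Closure and upper semicontinuity results in mathematical programming, Nash and economic equilibria. \emph{Optimization}, 17:619--628, 1986.
\bibitem{MR99} J.~Morgan and R.~Raucci. New convergence results for Nash equilibria. \emph{J. Convex Anal.}, 6:377--385, 1999.
\bibitem{MR02} J.~Morgan and R.~Raucci. Lower semicontinuity for approximate social Nash equilibria. \emph{Internat. J. Game Theory}, 31:499--509, 2002.
\bibitem{NI} H.~Nikaid\^o and K.~Isoda. Note on non-cooperative convex games. \emph{Pacific J. Math.}, 5:807--815, 1955.
\bibitem{Rob76} S.~M.~Robinson. Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. \emph{SIAM J. Numer. Anal.}, 13:497--513, 1976.
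\bibitem{Rob77} S.~M.~Robinson. A characterization of stability in linear programming. \emph{Oper. Res.}, 25:435--447, 1977.
\bibitem{RW} R.~T.~Rockafellar and R.~J-B~Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Rosen} J.~B.~Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33:520--534, 1965.
\bibitem{RoW} J.~O.~Royset and R.~J-B~Wets. Lopsided convergence: an extension and its quantification. \emph{Math. Program.}, 177:395--423, 2019.
\end{thebibliography}

\end{document}
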